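# Thin Graphical Derivatives Force Twice Epi-differentiability at Proximal Subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a lower semicontinuous function on $\mathbb R^d$ and let $x^*$ be a proximal subgradient of $f$ at $x$. We show that $f$ is twice epi-differentiable at $(x,x^*)$ whenever the graph of the outer graphical derivative of $\partial f$ at this pair has zero $(d+1)$-dimensional Hausdorff measure. Paraconvexity, prox-regularity and proto-differentiability are not assumed, and the exponent is optimal. In a Hilbert space, an empty-interior condition on a cone lying between the strong and weak graphical derivatives ensures that $f$ plus an explicit quadratic term is twice epi-differentiable in the sense of Mosco. For prox-regular functions this condition is also necessary. The proofs rest on an intermediate value property of Moreau envelopes.

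**Keywords** Epi-derivatives • Graphical derivatives • Hausdorff measure • Moreau envelope • Mosco convergence • Subdifferentials

## 1 Introduction

A nonsmooth function can be differentiated twice by taking an epi-limit of its second-order difference quotients, or by taking a tangent cone to the graph of its subdifferential. For convex functions, Attouch's theorem [1] links the two procedures, as was shown by Rockafellar [17] in finite dimensions and by Do [8] in reflexive spaces. Poliquin and Rockafellar [16] proved that a prox-regular function on $\mathbb R^d$ is twice epi-differentiable exactly when a localization of its subdifferential is proto-differentiable; see also [18, Theorem 13.40]. In Hilbert spaces, partial extensions to primal lower-nice functions are given in [12], prox-regular functions are studied in [2], and Penot [15, Proposition 1(b)] states the equivalence for paraconvex functions and an abstract subdifferential.

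To pass from the subdifferential to the function, these results use two hypotheses. The function must be close to convex near the point, and the rescaled graphs of its subdifferential must converge. Other criteria for twice epi-differentiability rely on parabolic regularity [13], or on definability together with prox-regularity [14, Proposition 3.3].

Our purpose is to replace both hypotheses by a bound on the size of the outer graphical derivative, which always exists. At a proximal subgradient of any lower semicontinuous function on $\mathbb R^d$, either the function is twice epi-differentiable or the graph of this derivative has positive $(d+1)$-dimensional measure. We prove a version of this alternative in Hilbert spaces, one direction at a time, and a converse for prox-regular functions. The converse also shows how [15, Proposition 1(b)] has to be amended in infinite dimensions. Along the way we remove paraconvexity from the regularization formula of [15, Proposition 2]. Coderivatives and non-Hilbertian spaces are not considered.

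## 2 Graphical Derivatives and Second-Order Epi-derivatives

Throughout, $X$ is a real Hilbert space identified with its dual, and $f:X\to\mathbb R\cup\{\infty\}$ is lower semicontinuous and finite at $x$. We write $\partial_P,\partial_F,\partial_C$ for the proximal, Fréchet and Clarke subdifferentials, and $\partial$ for any locally defined subdifferential with $\partial_P\subset\partial\subset\partial_C$. Multimaps are identified with their graphs. We fix $x^*\in\partial_Pf(x)$ and $c\ge0$ such that, for all $v$ near $0$,
$$f(x+v)\ge f(x)+\langle x^*,v\rangle-\frac c2\|v\|^2. \tag{1}$$
For $t>0$ set
$$\varphi_t(u):=\frac{f(x+tu)-f(x)-t\langle x^*,u\rangle}{t^2},\qquad F_t(u):=\frac{\partial f(x+tu)-x^*}{t}.$$
Then $\partial_P\varphi_t\subset F_t$.

For $\kappa\in[0,\infty[$ define
$$\varphi^\kappa(u):=\inf\Big\{\liminf_n\Big(\varphi_{t_n}(u_n)+\frac\kappa2\|u_n-u\|^2\Big):t_n\to0_+,\ u_n\rightharpoonup u\Big\}.$$
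Let $\varphi:=\varphi^\infty$ be defined in the same way with $u_n\to u$ in norm and no penalty term. Thus $2\varphi=f''_{x,x^*}$ is the lower second-order epi-derivative and $2\varphi^0$ is its sequential weak version. These functions are positively homogeneous of degree two and nondecreasing in $\kappa$, and $\varphi$ is lower semicontinuous. We shall often use the identity
$$\|u_n-z\|^2=\|u-z\|^2+\|u_n-u\|^2+o(1)\qquad\text{when }u_n\rightharpoonup u. \tag{2}$$
Together with (1), it gives $\varphi^\kappa\ge-\frac c2\|\cdot\|^2$ and $\varphi^\kappa(0)=0$ for $\kappa\ge c$.

We say that $f$ is *twice $c$-epi-differentiable in the direction $u$* if for every $t_n\to0_+$ there is $u_n\to u$ with $\limsup_n\varphi_{t_n}(u_n)\le\varphi^c(u)$. In that case $\varphi_{t_n}(u_n)\to\varphi(u)=\varphi^\kappa(u)$ for all $\kappa\ge c$, and we call $(u_n)$ a *recovery sequence*. If this holds for all $u$, we say that $f$ is *twice $c$-epi-differentiable*. By (2), this means exactly that $f+\frac c2\|\cdot-x\|^2$ is twice epi-differentiable at $(x,x^*)$ in the sense of Mosco. It implies that $f$ is twice epi-differentiable for the norm topology, and in finite dimensions the two properties coincide.

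Call a sequence $(t_n,u_n,w_n)$ *admissible* if $t_n\to0_+$, $w_n\in F_{t_n}(u_n)$ and $f(x+t_nu_n)\to f(x)$. We consider three cones in $X\times X$.

- $T_{\rm w}$ is the set of weak limits of $(u_n,w_n)$ along admissible sequences.
- $T_c$ is the set of weak limits along those admissible sequences for which $w_n+\kappa u_n$ converges in norm for some $\kappa>c$.
- $T_-$ is the set of $(u,w)$ such that the distance from $(u,w,f(x))$ to $\{(u',w',f(x+tu')):w'\in F_t(u')\}$ tends to $0$ as $t\to0_+$.

One has $T_-\subset T_c\subset T_{\rm w}$, and $T_-$ is closed. The requirement on the values of $f$ can only make the cones smaller, and it is automatic when $f$ is continuous or paraconvex around $x$. Apart from it, $T_{\rm w}$ is the weak tangent cone defining $D(\partial f)(x,x^*)$ in [15], and proto-differentiability in the sense of [15] reads $T_{\rm w}=T_-$. In finite dimensions we write $T:=T_c=T_{\rm w}$.

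A set $M\subset X\times X$ will be called *thin* if, for arbitrarily small $r>0$, the set
$$S_r(M):=\{(u+rw,\ \langle w,u+rw\rangle):(u,w)\in M\}$$
has empty interior in $X\times\mathbb R$. Subsets of thin sets are thin, so thinness can be checked on any upper estimate of the graphical derivative. There are two basic examples.

First, if $X=\mathbb R^d$ and $\mathcal H^{d+1}(M)=0$, then $M$ is thin. Indeed $S_r(M)$ is a locally Lipschitz image of $M$, hence a null subset of $\mathbb R^{d+1}$.

Second, suppose $M$ is *$c$-hypomonotone*, that is, $\langle w-w',u-u'\rangle\ge-c\|u-u'\|^2$ for all $(u,w),(u',w')\in M$. Then Minty's map $(u,w)\mapsto u+rw$ is injective on $M$ for $rc<1$, so $M$ is thin.

Finally, $f$ is *prox-regular at $(x,x^*)$ with constant $c$* if there is $\varepsilon>0$ such that
$$f(y')\ge f(y)+\langle y^*,y'-y\rangle-\frac c2\|y'-y\|^2$$
whenever $y,y'\in B(x,\varepsilon)$, $y^*\in\partial f(y)\cap B(x^*,\varepsilon)$ and $f(y)<f(x)+\varepsilon$. This holds in the paraconvex case, where $f+\frac c2\|\cdot\|^2$ is convex near $x$.

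In assertions (a), (b) and (c) below, the only standing assumptions on $f$ are lower semicontinuity and (1). In finite dimensions, the equivalence of (ii) and (iii) in assertion (d) is the theorem of [16].

**Theorem 1.**

*(a) If $T_c\cap(V\times X)$ is thin for some neighborhood $V$ of $u$, then $f$ is twice $c$-epi-differentiable in the direction $u$. If $T_c$ is thin, then $f$ is twice $c$-epi-differentiable and $\frac12\partial_Ff''_{x,x^*}\subset T_-$.*

*(b) If $X=\mathbb R^d$ and $\mathcal H^{d+1}(T)=0$, then $f$ is twice epi-differentiable at $(x,x^*)$. Moreover, for Lebesgue almost every $u$ with $\partial_Ff''_{x,x^*}(u)\neq\emptyset$,*
$$T(u)=T_-(u)=\tfrac12\partial_Ff''_{x,x^*}(u).$$

*(c) If $T_c$ is $c$-hypomonotone, then $f$ is twice $c$-epi-differentiable, $f''_{x,x^*}+c\|\cdot\|^2$ is convex, and*
$$T_c=T_-=\tfrac12\partial f''_{x,x^*}. \tag{3}$$

*(d) If $f$ is prox-regular at $(x,x^*)$ with constant $c$, the following are equivalent and imply (3):*

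- *(i) $T_c$ is thin;*
- *(ii) $f$ is twice $c$-epi-differentiable;*
- *(iii) $T_c=T_-$;*
- *(iv) $T_c$ is $c$-hypomonotone.*

For a paraconvex function, the hypothesis $T_{\rm w}=T_-$ of [15] implies (iii). We allow some weak limits in $T_c$ because a strong graphical limit of maximal monotone operators need not be maximal; see the discussion in [19, Sect. 3.3]. The theorem is proved in Sect. 4.

## 3 Graphical Derivatives and Regularization

In this section we assume that (1) holds for all $v\in X$, and we fix $r>0$ with $rc<1$. The Moreau envelope of a function $h$ is
$$e_rh(z):=\inf_{v\in X}\Big(h(v)+\frac1{2r}\|v-z\|^2\Big).$$
Put $\psi_t:=e_r\varphi_t$. Expanding the square, as in [15, Lemma 2], gives
$$e_rf(x+rx^*+tz)=f(x)+\frac r2\|x^*\|^2+t\langle x^*,z\rangle+t^2\psi_t(z).$$
Since $\psi_t(0)=0$, the function $2\psi_t$ is the second-order difference quotient of $e_rf$ at $(x+rx^*,x^*)$. We define $\psi^\mu$ from $(\psi_t)$ as $\varphi^\mu$ was defined from $(\varphi_t)$, and we set $\overline\psi(z):=\limsup_{t\to0_+}\psi_t(z)$.

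Because $\varphi_t\ge-\frac c2\|\cdot\|^2$ and $\varphi_t(0)=0$, the points that attain the infimum $\psi_t(z)$ to within $1$ are bounded, uniformly for $t>0$ and $z$ in a bounded set. Hence the $\psi_t$ are uniformly bounded and equi-Lipschitzian on bounded sets. It follows that $\overline\psi$ is continuous and that $\psi^\infty(z)=\liminf_{t\to0_+}\psi_t(z)$. For the same reason, $e_r\varphi^\kappa$ is finite and continuous when $\kappa\ge c$.

The case $\mu=0$ of the next statement is the formula obtained for paraconvex functions in [15, Proposition 2]. For weakly convex functions on $\mathbb R^d$ see also [11, Sect. 5.1.2]. The case we shall need is $\mu=\infty$.

**Proposition 1.** *Let $\mu\in[0,\infty]$ and $\kappa:=\mu/(1+r\mu)$, with $\kappa:=1/r$ if $\mu=\infty$. Then $\psi^\mu=e_r\varphi^\kappa$.*

*Proof.* If $v_n=v+d_n$ and $z_n=z+y_n$ with $d_n,y_n\rightharpoonup0$, then
$$\|v_n-z_n\|^2=\|v-z\|^2+\|d_n-y_n\|^2+o(1).$$
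For finite $\mu$, the minimum over $y$ of $r^{-1}\|d_n-y\|^2+\mu\|y\|^2$ is $\kappa\|d_n\|^2$, attained at $y=d_n/(1+r\mu)$.

Given $t_n\to0_+$ and $v_n\rightharpoonup v$, choose $y_n:=d_n/(1+r\mu)$, or $y_n:=0$ if $\mu=\infty$. The inequality $\psi_{t_n}(z_n)\le\varphi_{t_n}(v_n)+\frac1{2r}\|v_n-z_n\|^2$ then yields $\psi^\mu(z)\le e_r\varphi^\kappa(z)$.

Conversely, take $(t_n,z_n)$ as in the definition of $\psi^\mu(z)$, and pass to a subsequence along which the lower limit is a limit. Let $v_n$ attain $\psi_{t_n}(z_n)$ to within $1/n$. This sequence is bounded, so we may assume $v_n\rightharpoonup v$. The two facts above show that the limit is at least $\varphi^\kappa(v)+\frac1{2r}\|v-z\|^2$. For $\mu=\infty$ the first fact suffices, since $y_n\to0$. □

The next proposition is the main step. It says that the numbers between the lower and upper second derivatives of the envelope all come from elements of $T_c$. The closest earlier result we know for general lower semicontinuous functions is [5, Theorem 3.2], which bounds the quadratic growth of a function on $\mathbb R^d$ from below in terms of $D(\partial f)$.

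**Proposition 2.** *Let $c<\kappa\le1/r$, $z\in X$ and $\lambda\in\mathbb R$ satisfy $e_r\varphi^\kappa(z)\le\lambda/2<\overline\psi(z)$. Then there is $(v,w)\in T_c$ such that*
$$v+rw=z,\qquad\langle w,z\rangle=\lambda,\qquad \frac1r\|v-z\|^2-c\|v\|^2\le\lambda. \tag{4}$$

Two lemmas prepare the proof. The first is the Borwein–Preiss principle [4] in its Hilbert space form [6, Chap. 1, Sect. 4].

**Lemma 1.** *Let $h:X\to\mathbb R\cup\{\infty\}$ be lower semicontinuous and bounded below, let $h(v)<\inf h+\varepsilon$, and let $\delta>0$. Then there are $v'\in X$ and $a\in\partial_Ph(v')$ with $\|v'-v\|<2\delta$, $h(v')<\inf h+\varepsilon$ and $\|a\|\le2\varepsilon/\delta$.*

In particular, if $h_n(v_n)-\inf h_n\to0$ for such functions $h_n$, there are $v_n'$ and $a_n\in\partial_Ph_n(v_n')$ with
$$v_n'-v_n\to0,\qquad a_n\to0,\qquad h_n(v_n')-\inf h_n\to0.$$
Whenever we use this below, $v_n'$ and $\varphi_{t_n}(v_n')$ are bounded. Therefore $f(x+t_nv_n')\to f(x)$, and the resulting sequences are admissible.

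**Lemma 2.** *Let $c<\kappa\le1/r$ and $z\in X$. There are $t_n\to0_+$ and $v_n\rightharpoonup v$ such that*
$$\varphi_{t_n}(v_n)+\frac\kappa2\|v_n-v\|^2+\frac1{2r}\|v-z\|^2\to e_r\varphi^\kappa(z). \tag{5}$$
*In particular, the infimum defining $e_r\varphi^\kappa(z)$ is attained at $v$.*

*Proof.* Let $L:=e_r\varphi^\kappa(z)$, and choose $p_n$ with $\varphi^\kappa(p_n)+\frac1{2r}\|p_n-z\|^2<L+1/n$. The sequence $(p_n)$ is bounded, so we may assume $p_n\rightharpoonup v$. By the definition of $\varphi^\kappa(p_n)$, we can choose inductively $t_n\in\,]0,1/n[$ and $d_n\in X$ such that
$$\varphi_{t_n}(p_n+d_n)+\frac\kappa2\|d_n\|^2+\frac1{2r}\|p_n-z\|^2<L+\frac1n \tag{6}$$
and $|\langle d_n,y\rangle|\le1/n$ for $y\in\{v,p_n,d_1,\dots,d_{n-1}\}$.

By (1) and $\kappa>c$, the sequence $(d_n)$ is bounded. Since $\langle d_n,d_j\rangle\to0$ for each $j$, it is weakly null. Thus $v_n:=p_n+d_n\rightharpoonup v$, and
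$$\|v_n-v\|^2=\|d_n\|^2+\|p_n-v\|^2+o(1).$$
Applying (2) to $(p_n)$, we see that the left side of (5) equals the left side of (6) minus $\frac12(\frac1r-\kappa)\|p_n-v\|^2$, up to $o(1)$. Its upper limit is therefore at most $L$. Its lower limit is at least $\varphi^\kappa(v)+\frac1{2r}\|v-z\|^2\ge L$. □

*Proof of Proposition 2.* We distinguish two cases. The first deals with oscillation in $t$, by an argument modeled on Darboux's theorem for derivatives. The second deals with the gap between pointwise and Mosco convergence, which is studied for convex functions in [3].

*Case 1: $\lambda/2>e_r\varphi^{1/r}(z)$.* By Proposition 1, $\lambda/2$ lies strictly between the lower and upper limits of $\psi_t(z)$ as $t\to0_+$. Hence the continuous function
$$\theta(t):=t^2\Big(\psi_t(z)-\frac\lambda2\Big)=\psi_1(tz)-\frac\lambda2t^2$$
takes both signs on every interval $]0,\varepsilon[$. So it has local minimizers $t_n\to0_+$ with $\theta(t_n)<0$. Choose $\delta_n\to0_+$ such that $\theta(\sigma t_n)\ge\theta(t_n)$ for $|\sigma-1|\le\delta_n$, that is,
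$$\psi_{t_n}(\sigma z)-\psi_{t_n}(z)\ge\frac\lambda2(\sigma^2-1).$$
Let $h_n:=\varphi_{t_n}+\frac1{2r}\|\cdot-z\|^2$ and pick $v_n$ with $h_n(v_n)\le\inf h_n+\delta_n^2$. Using $v_n$ as a competitor in $\psi_{t_n}(\sigma z)$, we get
$$\frac\lambda2(\sigma^2-1)\le\delta_n^2+\frac{\sigma-1}r\langle z-v_n,z\rangle+\frac{(\sigma-1)^2}{2r}\|z\|^2.$$
Taking $\sigma=1\pm\delta_n$ and dividing by $\delta_n$ shows that $r^{-1}\langle z-v_n,z\rangle\to\lambda$.

Lemma 1 provides $v_n'$ and $w_n\in\partial_P\varphi_{t_n}(v_n')$ with $v_n'-v_n\to0$ and $w_n+v_n'/r\to z/r$ in norm. These sequences are bounded. Since $1/r>c$, the limit $(v,w)$ of a weakly convergent subsequence belongs to $T_c$, and it satisfies the two equalities in (4). Finally, $\theta(t_n)<0$ gives
$$\frac1r\|v_n'-z\|^2-c\|v_n'\|^2\le2h_n(v_n')\le\lambda+o(1).$$
The left side is a continuous convex function of $v_n'$, so the inequality passes to the weak limit.

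*Case 2: $\lambda/2\le e_r\varphi^{1/r}(z)$.* In the definition of $\varphi^\kappa(u)$ it suffices to use sequences along which $\varphi_{t_n}(u_n)$ and $\|u_n-u\|$ converge. So $\kappa\mapsto e_r\varphi^\kappa(z)$ is an infimum of affine functions. Being finite on $]c,\infty[$, it is continuous there. After increasing $\kappa$ within $]c,1/r]$, we may therefore assume that $\lambda/2=L:=e_r\varphi^\kappa(z)$.

Take $t_n,v_n,v$ from Lemma 2 and set $w:=(z-v)/r$. The inequality in (4) follows from $L=\varphi^\kappa(v)+\frac1{2r}\|v-z\|^2$ and $\varphi^\kappa(v)\ge-\frac c2\|v\|^2$. By homogeneity, for $\sigma>0$,
$$\sigma^2L=e_r\varphi^\kappa(\sigma z)\le\varphi^\kappa(v)+\frac1{2r}\|v-\sigma z\|^2,$$
with equality at $\sigma=1$. Differentiating at $\sigma=1$ gives $\lambda=2L=\langle w,z\rangle$.

To see that $(v,w)\in T_c$, consider
$$h_n(y):=\varphi_{t_n}(y)+\frac\kappa2\|y-v\|^2-\langle w,y-v\rangle+\frac1{2r}\|v-z\|^2+\frac1{2r}\|y-v_n\|^2.$$
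By (5), $h_n(v_n)\to L$. We claim that $\inf h_n\to L$ as well. The $h_n$ are uniformly coercive, so points $y_n$ with $h_n(y_n)\le\inf h_n+1/n$ form a bounded sequence. Along any subsequence with $y_n\rightharpoonup y$, we have
$$\liminf_n\|y_n-v_n\|\ge\|y-v\|,\qquad\|y_n-v\|^2\ge\|y_n-y\|^2+o(1).$$
Moreover,
$$-\langle w,y-v\rangle+\frac1{2r}\|v-z\|^2+\frac1{2r}\|y-v\|^2=\frac1{2r}\|y-z\|^2.$$
Hence $\liminf_nh_n(y_n)\ge\varphi^\kappa(y)+\frac1{2r}\|y-z\|^2\ge L$ along that subsequence, which proves the claim.

Lemma 1 now provides $v_n'$ and $w_n\in\partial_P\varphi_{t_n}(v_n')$ with $v_n'-v_n\to0$ and
$$w_n+\kappa(v_n'-v)-w+\frac1r(v_n'-v_n)\to0.$$
Thus $v_n'\rightharpoonup v$ and $w_n+\kappa v_n'\to w+\kappa v$ in norm. It follows that $w_n\rightharpoonup w$ and $(v,w)\in T_c$. □

## 4 Epi-derivatives via Thin Cones

*Proof of Theorem 1.* Adding to $f$ the indicator function of a small closed ball centered at $x$ changes neither the cones nor the functions $\varphi^\kappa$. We may therefore assume that (1) holds on all of $X$.

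(a) We may suppose $\varphi^c(u)<\infty$. Let $\alpha>\varphi^c(u)$ be real. Weakly convergent sequences are bounded, so $\varphi^\kappa(u)<\alpha$ for some $\kappa>c$. The inequality in (4) implies
$$\Big(\frac1r-2c\Big)\|v-z\|^2\le\lambda+2c\|z\|^2.$$
So there is $r_0\in\,]0,1/\kappa]$ such that (4) forces $v\in V$ whenever $r<r_0$ and $(z,\lambda)$ is close to $(u,2\alpha)$.

Take $r<r_0$ for which $S_r(T_c\cap(V\times X))$ has empty interior. We have $e_r\varphi^\kappa(u)\le\varphi^\kappa(u)<\alpha$. Suppose that $\overline\psi(u)>\alpha$. By continuity, every $(z,\lambda)$ near $(u,2\alpha)$ then satisfies the hypothesis of Proposition 2, and so belongs to $S_r(T_c\cap(V\times X))$. This is a contradiction.

Hence $\limsup_{t\to0_+}e_r\varphi_t(u)\le\alpha$ for arbitrarily small $r$. The same holds for all $r$ with $rc<1$, because $e_r\varphi_t$ is nonincreasing in $r$. Letting $\alpha$ decrease, we obtain, for all such $r$,
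$$\limsup_{t\to0_+}e_r\varphi_t(u)\le\varphi^c(u).$$
Given $t_n\to0_+$, we can thus choose $r_n\to0_+$ slowly enough, and then $u_n$, so that
$$\limsup_n\Big(\varphi_{t_n}(u_n)+\frac1{2r_n}\|u_n-u\|^2\Big)\le\varphi^c(u).$$
By (1), $u_n\to u$. This proves the first assertion.

Now let $T_c$ be thin. Then $f$ is twice $c$-epi-differentiable, so $\varphi^{1/r}=\varphi$ for $rc<1$. Proposition 1 gives $\liminf_t\psi_t=e_r\varphi$, and recovery sequences give $\limsup_t\psi_t\le e_r\varphi$. Consequently
$$\lim_{t\to0_+}e_r\varphi_t(z)=e_r\varphi(z)\qquad(z\in X,\ rc<1). \tag{7}$$

Let $w\in\partial_P\varphi(u)$. Since $\varphi\ge-\frac c2\|\cdot\|^2$, the proximal subgradient inequality holds on all of $X$ with a large enough constant. So for small $r$ and $z:=u+rw$, the infimum $e_r\varphi(z)$ is attained at $u$. Given $t_n\to0_+$, take a recovery sequence $u_n\to u$ and put $h_n:=\varphi_{t_n}+\frac1{2r}\|\cdot-z\|^2$. By (7), $h_n(u_n)-\inf h_n\to0$. Lemma 1 yields an admissible sequence $(t_n,u_n',w_n)$ with $u_n'\to u$ and $w_n\to(z-u)/r=w$. Hence $\partial_P\varphi\subset T_-$.

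Finally, let $w\in\partial_F\varphi(u)$ and $\eta>0$. For small $\delta$, apply Lemma 1 at $u$, with $\varepsilon=\eta\delta$, to the restriction of $\varphi-\langle w,\cdot\rangle$ to the closed ball of center $u$ and radius $2\delta$. This gives $(u',w')\in\partial_P\varphi$ with $\|u'-u\|<2\delta$ and $\|w'-w\|\le2\eta$. As $T_-$ is closed, $(u,w)\in T_-$.

(b) The cone $T$ is thin, so (a) applies. Eilenberg's inequality [10, 2.10.25] gives
$$\int^*_{\mathbb R^d}\mathcal H^1(T(u))\,du\le C_d\,\mathcal H^{d+1}(T)=0.$$
Since $\partial_F\varphi\subset T_-\subset T$, it suffices to prove the following: if $a\in\partial_F\varphi(u)$ and $T(u)$ contains some $b\ne a$, then $\mathcal H^1(T(u))>0$.

Let $0<\lambda<\|b-a\|$, and let $(t_n,u_n,b_n)$ be admissible with $(u_n,b_n)\to(u,b)$. Put $g_n:=\varphi_{t_n}-\langle a,\cdot\rangle$ and $g:=\varphi-\langle a,\cdot\rangle$. For large $n$ we have $\|b_n-a\|>\lambda$. Since $\partial\subset\partial_C$, the function $g_n$ is then not $\lambda$-Lipschitzian on any neighborhood of $u_n$. So there are $y_n,y_n'\to u$ with
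$$g_n(y_n')+\lambda\|y_n'-y_n\|<g_n(y_n),$$
where the right side may be infinite.

Choose a closed ball $B$ centered at $u$ on which $g\ge g(u)-\frac\lambda2\|\cdot-u\|$. Let $p_n$ minimize $g_n+\lambda\|\cdot-y_n\|$ over $B$. Then $p_n\ne y_n$ for large $n$. Comparison with a recovery sequence for $u$ shows that $g_n(p_n)$ is bounded above for large $n$, and that every cluster point $p$ of $(p_n)$ satisfies $g(p)+\lambda\|p-u\|\le g(u)$. Hence $p_n\to u$.

For large $n$, the point $p_n$ is interior to $B$ and $\|\cdot-y_n\|$ is smooth near it. Therefore
$$a+\lambda\frac{y_n-p_n}{\|y_n-p_n\|}\in\partial_P\varphi_{t_n}(p_n).$$
A cluster point of these vectors is an element of $T(u)$ at distance exactly $\lambda$ from $a$. Thus the $1$-Lipschitzian map $\|\cdot-a\|$ sends $T(u)$ onto a set containing $]0,\|b-a\|[$, and $\mathcal H^1(T(u))\ge\|b-a\|$.

(c) The cone $T_c$ is thin, so (a) gives twice $c$-epi-differentiability and $\partial_P\varphi\subset T_-\subset T_c$. Let $(u,w)\in T_c$, $rc<1$ and $z:=u+rw$. By Lemma 2 with $\kappa=1/r$, the infimum $e_r\varphi(z)$ is attained at some $v$. Then $(v,(z-v)/r)\in\partial_P\varphi\subset T_c$. Minty's map is injective on $T_c$, so this pair is $(u,w)$. Hence $\partial_P\varphi=T_-=T_c$.

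A lower semicontinuous function on a Hilbert space whose proximal subdifferential is monotone is convex [7]. So $\varphi+\frac c2\|\cdot\|^2$ is convex, and $\partial_P\varphi=\partial\varphi=\partial_C\varphi$.

(d) We already know that (iv) implies (i), (iii) and (3), and that (i) implies (ii). We show that each of (iii) and (ii) implies (iv). For a bounded admissible sequence $(t_n,u_n,w_n)$ and a bounded sequence $(v_n)$, prox-regularity gives, for large $n$,
$$\varphi_{t_n}(v_n)\ge\varphi_{t_n}(u_n)+\langle w_n,v_n-u_n\rangle-\frac c2\|v_n-u_n\|^2. \tag{8}$$
Two points of $T_-$ can be approximated in norm along the same $(t_n)$. Adding the two corresponding inequalities (8) shows that $T_-$ is $c$-hypomonotone. So (iii) implies (iv).

Assume (ii). Let $(u,w)\in T_c$, with $(t_n,u_n,w_n)$ and $\kappa>c$ as in the definition of $T_c$. Let $v\in X$ and let $v_n\to v$ be a recovery sequence. Rewrite (8) as
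$$\varphi_{t_n}(v_n)+\frac\kappa2\|v_n\|^2\ge\varphi_{t_n}(u_n)+\frac\kappa2\|u_n\|^2+\langle w_n+\kappa u_n,v_n-u_n\rangle+\frac{\kappa-c}2\|v_n-u_n\|^2.$$
Pass to the lower limit, using (2), the equality $\varphi^\kappa=\varphi$ and the norm convergence of $w_n+\kappa u_n$. After simplification,
$$\varphi(v)\ge\varphi(u)+\langle w,v-u\rangle-\frac c2\|v-u\|^2.$$
Taking $v=0$ shows that $\varphi(u)$ is finite. Adding these inequalities for two points of $T_c$ gives (iv). □

If proto-differentiability is assumed, paraconvexity can be replaced by a covering bound.

**Corollary 1.** *Let $X=\mathbb R^d$ and $T=T_-$. Suppose there are $C>0$ and $s<d+1$ such that, for all small $t$ and all $\delta\in\,]0,1[$, the part of the graph of $\partial f$ within distance $t$ of $(x,x^*)$ can be covered by $C\delta^{-s}$ balls of radius $\delta t$. Then the conclusions of Theorem 1(b) hold.*

*Proof.* Take finitely many points of $T_-$ in the open unit ball, with mutual distances greater than $2\delta$. For small $t$, the graph of $F_t$ contains equally many points with the same properties. So there are at most $C\delta^{-s}$ of them. Since $T=T_-$ is a cone, $\mathcal H^{d+1}(T)=0$. □

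## 5 Sharpness of the Hypotheses

In the following examples $x=x^*=0$ and $f(0)=0$.

*Example 1 (the exponent is optimal).* Let $g(s):=s^2(2+\sin\log|s|)$. This $C^1$ function is convex, because $g''(s)=4+\sin\log|s|+3\cos\log|s|>0$ for $s\neq0$. The function $f(y):=g(y_1)$ on $\mathbb R^d$ is not twice epi-differentiable. Yet $T$ lies in the $(d+1)$-dimensional subspace $\mathbb R^d\times\mathbb Re_1$. So even local finiteness of $\mathcal H^{d+1}$ on $T$ is not enough.

*Example 2 (assertion (d) fails for general functions).* Let $k(s):=|s|^{5/2}\sin(1/|s|)$. For $u>0$,
$$k'(tu)/t=-(u/t)^{1/2}\cos(1/(tu))+o(1),$$
and $k'$ is odd. Hence $T=T_-=\mathbb R^2$ for both of the $C^1$ functions $k$ and $g+k$. The first is twice epi-differentiable, so thinness is not necessary in general. The second is not, so proto-differentiability alone cannot replace thinness.

*Example 3 (the exceptional directions in (b) do occur).* Let $f(a,b):=a^5b/(a^4+b^2)$ on $\mathbb R^2$. Then
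$$|f|\le\frac{|a|^3}2,\qquad\Big|\frac{\partial f}{\partial a}\Big|\le\frac52a^2,\qquad\Big|\frac{\partial f}{\partial b}\Big|\le\frac{|a|^5}{a^4+b^2}.$$
So $f$ is of class $C^1$, $f''_{0,0}=0$, and $T$ lies in the union of the planes $\{w=0\}$ and $\{u_2=w_1=0\}$. However, $\nabla f(t,0)=(0,t)$, so $(0,1)\in T((1,0))$.

*Example 4 (two amendments to [15, Proposition 1(b)]).* For $f:=-\frac12\|\cdot\|^2$ on $\ell^2$ one has $T_{\rm w}=T_-=-I$, while $\varphi^0\equiv-\infty$. This paraconvex function has a proto-differentiable subdifferential but no second-order epi-derivative in the sense of Mosco. The quadratic term in twice $c$-epi-differentiability is therefore needed.

Next, let $f(s,y):=\frac12(|s|+\|y\|)^2$ on $\mathbb R\times\ell^2$. It is convex and continuous, with $\varphi_t=f$ for all $t$. So it is twice epi-differentiable in the sense of Mosco, and $T_-=\partial f$. For an orthonormal sequence $(e_n)$, the points $((1,e_n),(2,2e_n))\in\partial f$ converge weakly to $((1,0),(2,0))\notin\partial f$. Thus $T_{\rm w}\ne T_-$, and the cone $T_c$ in Theorem 1(d) cannot be replaced by the tangent cone taken for the weak topology on both factors.

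## 6 Conclusion

Proving twice epi-differentiability usually requires the construction of recovery sequences. At a proximal subgradient of a lower semicontinuous function on a Hilbert space, Theorem 1 derives them from any thin upper estimate of the weak graphical derivative. Additional hypotheses, such as prox-regularity or hypomonotonicity of that derivative, are used only for the converse and for the validity of (3) in every direction. Our proofs depend on identity (2) and on the linearity of Minty's map, and we do not know a corresponding criterion in general Banach spaces.
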